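# Lossless Attention Pruning: A Sharp Threshold for Every Weight Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention weights pruning applies a mask $M\in[0,1]^{d\times d}$ to the query-key matrix $W$ and tries to preserve the causal Softmax attention matrix of $n$ calibration tokens. We ask when it can preserve that matrix exactly. For Gaussian tokens we prove a sharp threshold at $n=d$, the same for every $W$. If $n\le(1-\epsilon)d$, a linear program deletes a constant fraction of the weights with zero loss. If $n\ge(1+\epsilon)d$, no weight can even be shrunk without loss, and magnitude pruning is within a constant factor of the best mask in logit error. For a linear layer the threshold is $d/2$, and without the causal mask no threshold is common to all $W$. Our result extends the Wendel and Donoho–Tanner orthant transition to tensor-product measurements with an arbitrary fixed sign pattern. The proof rests on a self-duality of the causal mask and on a decoupling of queries from keys.

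## 1 Introduction

Large Language Models (LLMs) are often compressed by pruning, with the mask chosen on a small calibration set. SparseGPT [FA23] and Wanda [SLBK24] try to preserve the output of each linear layer. Liang, Long, Shi, Song and Zhou [LLS+25] proposed to preserve the attention matrix instead, and analyzed gradient descent on the resulting loss. The all-ones mask has zero attention loss, so a small loss does not by itself show that anything has been removed. This raises a basic question:

*When can a mask delete weights without changing the attention matrix at all?*

**Key background.** We use the objects of [LLS+25].

**Definition 1.1** (Attention weights pruning, Definition 3.2 in [LLS+25]). Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $W\in\mathbb R^{d\times d}$. Let $M_c\in\{0,1\}^{n\times n}$ be the causal mask, with $(M_c)_{ij}=1$ iff $j\le i$. Let $f(W)$ be the matrix $\exp(XWX^\top)\circ M_c$ with each row normalized to sum to one. For a mask $M\in[0,1]^{d\times d}$, set
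$$\mathcal L_{\rm attn}(M):=\tfrac12\|f(M\circ W)-f(W)\|_F^2,\qquad \mathcal L(M):=\mathcal L_{\rm attn}(M)+\tfrac\lambda2\|M\|_F^2 .$$

**Definition 1.2** (Lossless mask). A mask $M\in[0,1]^{d\times d}$ is *lossless* if $\mathcal L_{\rm attn}(M)=0$.

Counting equations does not answer the question. For every $n<2d$ some change of $W$ is invisible to the attention matrix, but a mask can only move weights toward zero. So the answer could depend on all $d^2$ signs of $W$, and we have no model for the signs of a trained matrix.

**Our contributions.** We show that the signs do not affect the threshold.

**Theorem 1.3** (Main result, informal version of Theorem 4.1). *Fix any $W$ and let the tokens be Gaussian. If $n\le(1-\epsilon)d$, then with high probability some lossless mask has $\Omega(d^2)$ zero entries. If $n\ge(1+\epsilon)d$, then with high probability every lossless mask satisfies $M\circ W=W$.*

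The theorem comes with three further results.

- Below the threshold, every stationary point of $\mathcal L$ on $[0,1]^{d\times d}$ has $\Omega(d^2)$ exact zeros, although the penalty is quadratic (Corollary 4.2).
- Above the threshold, using the calibration data improves the logit error of magnitude pruning by at most a constant factor (Corollary 4.2).
- The threshold is twice that of a linear layer, and its independence of $W$ fails without the causal mask (Proposition 4.3).

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 explains the method, and Section 6 concludes. The appendix contains the full proofs.

## 2 Related Work

### 2.1 Pruning and Its Limits

The convergence analysis of [LLS+25] assumes $XX^\top\succeq\beta I$, which forces $n\le d$. It does not address the sparsity of the mask found by gradient descent. QK-Wanda [IR26] scores single deletions by their effect on query-key products, and it has causally masked and row-centered variants close to our logit error. Zhang et al. [ZZSL23] study the limiting pruning ratio through the statistical dimension of a loss sublevel set. Net-Trim [AAR18] prunes by convex programming and refits the remaining weights. None of these works determines when attention can be preserved exactly.

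### 2.2 Phase Transitions for Random Subspaces

The closest result is Wendel's theorem [Wen62], in the form given by Donoho and Tanner [DT10]. A random subspace starts to meet a fixed orthant at half the ambient dimension, provided it is in general position and its law is invariant under all coordinate sign changes. Extensions cover other cones [ALMT14], independent entries [BLM15, OT18], independent measurements [ASH19], and nearly deterministic matrices with random column signs [DSL22]. For tensor-product sketches of sparse matrices, [DSBN15] gives bounds up to logarithmic factors.

Our $\Theta(d^2)$ measurements are built from only $n$ vectors, and their law is not invariant under sign changes of individual weights. Applied column by column, Wendel's theorem only places the transition between $d/2$ and $3d/2$. Moreover, the half-dimension rule is false for tensor-product measurements in general (Proposition 4.3). To our knowledge, it was not known to hold for the causal pattern.

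### 2.3 Tools from Other Work

Tree expansions of iterative algorithms come from [BLM15]. Jones and Pesenti [JP24] showed that only tree-shaped monomials matter for a Wigner matrix, and Lemma D.4 adapts that idea to pairs of trees with arbitrary bounded coefficients. Lemma B.2 is in the spirit of reverse hypercontractivity [Bor82] and subspace sampling [KR11]. Its proof uses the rotation argument of Kindler and O'Donnell [KO12]. Lemma A.3 is the tensoring argument of Indyk and Szarek [IS10].

## 3 Preliminary

**Notations.** We write $\circ$ for the Hadamard product, $\|\cdot\|$ for the operator norm, and $\|Z\|_1:=\sum_{a,b}|Z_{ab}|$. Scalar functions and inequalities act entrywise, and $Z_\pm:=\max(\pm Z,0)$. The Euclidean projection onto a closed convex set $V$ is $\Pi_V$. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries.

**Definition 3.1** (Logit error). For a mask $M$, let $\Delta:=W-M\circ W$ and
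$$\mathrm{Err}(M):=\frac1n\min_{s\in\mathbb R^n}\|M_c\circ(X\Delta X^\top-s\mathbf 1_n^\top)\|_F .$$

Two vectors have the same Softmax exactly when they differ by a constant. Hence
$$M\text{ is lossless}\iff \mathrm{Err}(M)=0\iff x_i^\top\Delta(x_j-x_1)=0\ \text{ for all }j\le i. \tag{1}$$
If $S\in\{\pm1\}^{d\times d}$ satisfies $S\circ W\ge0$, then every mask has $S\circ\Delta\ge0$.

**Definition 3.2** (Spread and separated subspaces). A subspace $V\subseteq\mathbb R^{d\times d}$ is

- *$\kappa$-spread* if $\|Z\|_1\ge\kappa d\|Z\|_F$ for all $Z\in V$;
- *$\gamma$-separated from $S$* if $\|(S\circ Z)_-\|_F\ge\gamma\|Z\|_F$ for all $Z\in V$.

Note that $\|(S\circ Z)_-\|_F$ is the distance from $Z$ to the orthant $\{\Delta:S\circ\Delta\ge0\}$.

**Definition 3.3** (Staircase). For ordered bases $u,v$ of $\mathbb R^d$ and $0\le k\le2d-1$, let
$$\mathrm{St}_k(u,v):=\mathrm{span}\{u_sv_t^\top: s,t\in[d],\ s+t\le k+1\}.$$
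If $u,v$ are independent uniformly random orthonormal bases, we call this a *random staircase of size $k$*.

Gram–Schmidt does not change a staircase, so independent Gaussian bases also give a random staircase.

## 4 Main Results

By Eq. (1), the following is a linear program:
$$\min\Big\{\sum_{a,b}M_{ab}\ :\ M\in[0,1]^{d\times d}\text{ is lossless}\Big\}. \tag{2}$$

**Theorem 4.1** (Main result, formal version of Theorem 1.3). *For every $\epsilon\in(0,1)$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $W\in\mathbb R^{d\times d}$ be arbitrary, and let $X\in\mathbb R^{n\times d}$ be Gaussian. With probability at least $1-e^{-cd}$:*

- **Part 1.** *If $n\le(1-\epsilon)d$, every optimal solution of (2) has at least $cd^2$ zero entries.*
- **Part 2.** *If $n\ge(1+\epsilon)d$, every $M\in[0,1]^{d\times d}$ satisfies*
$$c\,\|W-M\circ W\|_F\le \mathrm{Err}(M)\le 9\,\|W-M\circ W\|_F .$$

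*Proof.* For Part 1, linear programming duality gives $Z\in\mathrm{span}\{x_i(x_j-x_1)^\top:j\le i\}$ such that every optimal $M$ minimizes $\sum_{a,b}M_{ab}(1-W_{ab}Z_{ab})$ over $[0,1]^{d\times d}$. So $M_{ab}=0$ whenever $W_{ab}Z_{ab}\le0$. Since $Z=X^\top CX$ for a lower triangular $C$, Lemma F.1 gives at least $cd^2$ such entries. Part 2 is Lemma F.2. ∎

**Corollary 4.2.** *In the same setting and with the same probability:*

- **Part 1.** *If $n\le(1-\epsilon)d$, then for every $\lambda>0$, every first-order stationary point of $\mathcal L$ on $[0,1]^{d\times d}$ has at least $cd^2$ zero entries.*
- **Part 2.** *If $n\ge(1+\epsilon)d$, then for every $k$, deleting the $k$ weights of smallest magnitude minimizes $\mathrm{Err}$ up to a factor $9/c$ among all masks with at least $k$ zeros.*

*Proof.* By Theorem 5.3 in [LLS+25], $\nabla\mathcal L(M)=W\circ(X^\top pX)+\lambda M$ for a lower triangular matrix $p=p(M)$. Lemma F.1 with $C=-p$ gives $cd^2$ entries at which the partial derivative is at least $\lambda M_{ab}$. Stationarity forces $M_{ab}=0$ there. Part 2 holds because magnitude pruning minimizes $\|W-M\circ W\|_F$. ∎

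The next proposition is a consequence of classical results, proved in Section F.3. Call a mask *nontrivial* if it is not all ones.

**Proposition 4.3** (Other objectives). *Let $X$ be Gaussian and let $W$ have no zero entry. With probability $1-o(1)$:*

- **Part 1** (Linear layer). *Some nontrivial mask satisfies $X(M\circ W)=XW$ if $n\le(\frac12-\epsilon)d$, and none does if $n\ge(\frac12+\epsilon)d$.*
- **Part 2** (No causal mask). *Replace $M_c$ by the all-ones matrix. If $W>0$ and $n\ge(\frac12+\epsilon)d$, no nontrivial mask is lossless. If $W$ has independent uniform signs and $n\le(\frac1{\sqrt2}-\epsilon)d$, some nontrivial mask is lossless.*

**Remark 4.4** (Scope). Theorem 4.1 concerns one Gaussian calibration sequence, and "lossless" refers to that sequence only. The masks in Part 1 may shrink the weights they keep, as Definition 1.1 allows. This is necessary: for $n\ge2$, Eq. (1) almost surely fails for each of the finitely many binary masks with $\Delta\ne0$. Our proof does not give an explicit value of $c$.

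## 5 Technique Overview

### 5.1 Self-Duality of the Causal Mask

Suppose first that the keys $y_j$ are independent of the queries $x_i$. After reversing the order of the queries, the causal measurements $x_iy_j^\top$ with $j\le i$ span a random staircase of size $n$. Let $\bar u,\bar v$ denote the orthonormal bases $u,v$ in reverse order. The matrices $u_sv_t^\top$ form an orthonormal basis, so
$$\mathrm{St}_k(u,v)^\perp=\mathrm{St}_{2d-1-k}(\bar u,\bar v). \tag{3}$$
Thus the complement of a random staircase is again a random staircase. The two sizes cross at $k\approx d$, which locates the threshold.

### 5.2 Independent Queries and Keys

**Lemma 5.1** (Informal version of Lemma C.1). *For every fixed $S$, a random staircase of size at most $(1-\epsilon)d$ is likely to be separated from $S$.*

Using Eq. (3), we couple two such staircases so that they are orthogonal. If each contained a matrix with signs close to $S$, these two matrices would have nearly disjoint supports. But they have the same law, and the spare $\epsilon d$ dimensions leave enough randomness in the coupling to force an overlap (Lemma B.2).

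### 5.3 Decoupling Self-Attention

In self-attention $y_i=x_i$, and taking complements no longer preserves the law. We therefore transfer a certificate of separation from the independent model. The certificate is a matrix with signs $S$ that is nearly orthogonal to the subspace. We construct it by alternating projections and approximate it by polynomials indexed by pairs of trees. Such polynomials behave asymptotically alike in the two models, whatever $S$ is.

**Lemma 5.2** (Informal version of Lemma E.1). *In self-attention, every nonzero matrix in the span of the measurements (below the threshold) or in their kernel (above it) disagrees with $S$ on a constant fraction of the entries.*

The first case controls the dual solutions of (2). The second rules out lossless masks.

## 6 Conclusion

For Gaussian tokens, lossless pruning of causal attention has its threshold at $n=d$ for every weight matrix. Below it, zero calibration loss is attainable at constant sparsity for any $W$, so it is no evidence that the weights are redundant. We leave open the exact fraction of removable weights, the width of the transition, and the case of several calibration sequences.

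# Appendix

**Roadmap.** Section A collects standard facts and sets up the two sides of the threshold. Section B proves a hitting lemma, which Section C applies to random staircases. Section D develops tree polynomials, which Section E uses to pass to self-attention. Section F finishes the proofs. Throughout, $d$ is sufficiently large in terms of the fixed parameters.

## A Preliminary

### A.1 Facts

We freely use Wick's formula and Hermite (Wiener chaos) expansions [Jan97].

**Fact A.1** ([DS01, Bor75]). Let $G\in\mathbb R^{m\times d}$ be Gaussian and let $t>0$.

- **Part 1.** With probability at least $1-2e^{-t^2/2}$, the $\min(m,d)$ singular values of $G$ lie in $[\,|\sqrt m-\sqrt d|-t,\ \sqrt m+\sqrt d+t\,]$.
- **Part 2.** If $\Pr[G\in B]\ge1/2$, then $G$ is within Frobenius distance $t$ of $B$ with probability at least $1-e^{-t^2/2}$.

**Fact A.2** ([Kas77]). For every $\epsilon>0$ there is $\kappa>0$ such that, with probability $1-o(1)$, all vectors $z$ in a uniformly random subspace of $\mathbb R^d$ of dimension at most $(1-\epsilon)d$ satisfy $\|z\|_1\ge\sqrt{\kappa d}\,\|z\|_2$.

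**Lemma A.3** ([IS10]). *If every row and every column of $Z\in\mathbb R^{d\times d}$ satisfies the inequality of Fact A.2, then $\|Z\|_1\ge\kappa d\|Z\|_F$.*

*Proof.* We have
$$\|Z\|_1\ge\sqrt{\kappa d}\sum_a\|Z_{a,*}\|_2\ge\sqrt{\kappa d}\Big(\sum_b\|Z_{*,b}\|_1^2\Big)^{1/2}\ge\kappa d\|Z\|_F,$$
where the second step is the triangle inequality for the vectors $|Z_{a,*}|$. ∎

**Fact A.4** (Schläfli, Wendel, Gordan; see [Wen62, DT10]). Let $w_{k,D}:=2^{1-D}\sum_{i<k}\binom{D-1}{i}$.

- A $k$-dimensional subspace of $\mathbb R^D$ meets at most a fraction $w_{k,D}$ of the open orthants.
- A uniformly random one meets a given open orthant with probability $w_{k,D}$.
- A subspace misses an open orthant iff its orthogonal complement contains a nonzero point of the closed orthant.

### A.2 The Two Sides of the Threshold

**Definition A.5.** For $\theta\in[0,1]$, let $X,Y\in\mathbb R^{N\times d}$ be Gaussian, where the pairs $(X_{ia},Y_{ia})$ are independent and jointly Gaussian with correlation $\theta$. We write $\Pr_\theta$ and $\mathbb E_\theta$ for this model, so $\theta=1$ is self-attention. For $E\subseteq[N]^2$, define
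$$\mathsf A\Delta:=d^{-1}(x_i^\top\Delta y_j)_{(i,j)\in E},\qquad \mathsf K:=\mathsf A^*\mathsf A .$$
Thus $\mathsf A^*C=d^{-1}X^\top CY$ for $C$ supported on $E$. Fix $\epsilon\in(0,1)$, and let $r:=\lceil3/\epsilon\rceil$ and $h:=\lfloor d/(r+\frac12)\rfloor$. We treat two cases together.

- **Case I.** $N=\lfloor(1-\epsilon)d\rfloor$, $E=\{(i,j):j\le i\}$, and $V:=\mathrm{range}\,\mathsf K$.
- **Case II.** $N=(r+3)h$, and $[N]$ is split into consecutive blocks of length $h$. A pair $(i,j)$ is in $E$ if the block of $j$ strictly precedes the block of $i$. Here $V:=\ker\mathsf K$.

In both cases $N\le2d$. The choice of $h$ ensures that every multiple of $h$ differs from $d$ by at least $h/3$, and that
$$(r+2)h\ge d+h,\qquad (r+3)(h+1)\le(1+\epsilon)d. \tag{4}$$

**Lemma A.6.** *There are $c_0,\kappa,\epsilon'\in(0,1)$, depending only on $\epsilon$, such that the following hold in both cases.*

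- **Part 1.** *For $\theta\in\{0,1\}$, with probability $1-o(1)$, we have $\|X\|,\|Y\|\le3\sqrt d$ and the nonzero eigenvalues of $\mathsf K$ lie in $[c_0^2,81]$.*
- **Part 2.** *For $\theta\in\{0,1\}$, with probability $1-o(1)$, $V$ is $\kappa$-spread.*
- **Part 3.** *For $\theta=0$, $V$ lies in a random staircase of size at most $(1-\epsilon')d$.*

*Proof.* **Proof of Part 1.** The upper bounds follow from Fact A.1. In Case I the same fact gives $\|\mathsf A^*C\|_F\ge c_0\|C\|_F$.

In Case II, for $l\in[r+2]$, let $X^{(l)}$ consist of the rows of $X$ after block $l$, and let $Y^{(l)}$ consist of the first $l$ blocks of $Y$. Their numbers of rows are multiples of $h$, so their nonzero singular values are $\Omega(\sqrt d)$. Let $P_l,Q_l$ project onto their row spaces. Each family of row spaces is nested, so the projections $\Delta\mapsto P_l\Delta Q_l$ commute. Their ranges span $\mathrm{range}\,\mathsf K$. Hence, for $\Delta\in\mathrm{range}\,\mathsf K$,
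$$\|\Delta\|_F^2\le\sum_l\|P_l\Delta Q_l\|_F^2\le O(d^{-2})\sum_l\|X^{(l)}\Delta Y^{(l)\top}\|_F^2\le O(1)\|\mathsf A\Delta\|_F^2 .$$

**Proof of Part 2.** In Case I, the columns of any $Z\in V$ lie in the row space of $X$, and its rows lie in the row space of $Y$. In Case II, any $r+2$ blocks span $\mathbb R^d$. So the columns of $Z\in V$ are orthogonal to the last block of $X$, and its rows are orthogonal to the first block of $Y$. In both cases Fact A.2 and Lemma A.3 apply.

**Proof of Part 3.** List the $x_i$ in reverse order. In Case I, $V$ is a random staircase of size $N$. In Case II, $E$ contains all pairs with $j\le i-h$, so $V^\perp$ contains a random staircase of size $(r+2)h$. By Eq. (3) and (4), $V$ lies in one of size at most $d-h$. ∎

## B A Hitting Lemma

We first bound the uncertainty created by hiding a few random directions.

**Lemma B.1.** *Suppose the following conditions hold.*

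- *$X,Y$ are independent Gaussian matrices with $D$ columns, and $\chi(X,Y)\in\{0,1\}$ has mean $\mu$.*
- *$P,P'$ are uniformly random orthogonal projections of the same fixed rank in $\mathbb R^D$, independent of each other and of $(X,Y)$.*
- *$\ell$ is a positive integer, $\vartheta:=\pi/(2\ell)$, and $\rho:=\|Pe_1\|_2$ satisfies $\Pr[\rho\le\cos\vartheta]\ge1/2$.*

*Then $g:=\mathbb E[\chi\mid P,P',XP,YP']$ satisfies $\mathbb E[g(1-g)]\ge\mu(1-\mu)/(4\ell)$.*

*Proof.* For $k\ge1$, the operator $R_k:=\mathbb E[P^{\otimes k}]$ is positive semidefinite. For independent copies $P_1,\dots,P_q$ of $P$,
$$\|R_k\|^q\le\mathrm{tr}[R_k^q]=\mathbb E(\mathrm{tr}[P_1\cdots P_q])^k\le D^k\,\mathbb E\|P_1\cdots P_qe_1\|_2^k=D^k(\mathbb E\rho^k)^q .$$
The third step uses $|\mathrm{tr}[A]|\le\sum_i\|Ae_i\|_2$, convexity and rotation invariance. The last step uses rotation invariance once for each factor. Letting $q\to\infty$ gives $\|R_k\|\le\mathbb E\rho^k$, which is trivially true for $k=0$ too.

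Let $\chi_{k,k'}$ be the Hermite component of $\chi$ of degree $k$ in $X$ and $k'$ in $Y$. The conditional expectation applies $P^{\otimes k}\otimes P'^{\otimes k'}$ to the column indices of its coefficient tensor. Therefore
$$\mathbb Eg^2\le\sum_{k,k'}\mathbb E\rho^k\,\mathbb E\rho^{k'}\,\|\chi_{k,k'}\|_{L^2}^2\le\sum_{k,k'}\Big(\frac34+\frac14\cos^{k+k'}\vartheta\Big)\|\chi_{k,k'}\|_{L^2}^2 .$$
Let $G_t:=(X,Y)\cos t+(X',Y')\sin t$, where $(X',Y')$ is an independent copy of $(X,Y)$. The right side equals $\frac34\mu+\frac14\mathbb E[\chi(G_0)\chi(G_\vartheta)]$. Hence
$$\mathbb E[g(1-g)]\ge\tfrac18\Pr[\chi(G_0)\ne\chi(G_\vartheta)].$$
Finally, a union bound along $G_0,G_\vartheta,\dots,G_{\ell\vartheta}$ gives
$$2\mu(1-\mu)=\Pr[\chi(G_0)\ne\chi(G_{\pi/2})]\le\ell\,\Pr[\chi(G_0)\ne\chi(G_\vartheta)].\qquad∎$$

Hiding a fraction $1/J$ of the directions thus gains order $1/\sqrt J$. We now repeat this step $J$ times.

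**Lemma B.2** (Hitting lemma). *For all $\alpha\in(0,\frac12]$ and $\delta\in(0,1)$ there is $\eta>0$ with the following property for large $d$. Suppose that:*

- *$X,Y$ are Gaussian matrices with $d$ columns, $o,o'$ are uniformly random orthonormal bases of $\mathbb R^d$, and all four are independent.*
- *$\mathcal F_k$ is the $\sigma$-field generated by $o,o'$ and the vectors $Xo_s,Yo'_s$ with $s>k$.*
- *$B\in\sigma(X,Y)$ and $B'\in\mathcal F_{\lfloor\alpha d\rfloor}$ each have probability at least $\delta$.*

*Then $\Pr[B\cap B']\ge\eta$.*

*Proof.* Choose $J$ so large that $\ell:=\lceil3\sqrt{J/\alpha}\rceil$ satisfies $J\delta^2>16\ell$. Let $m_0:=\lfloor\alpha d/J\rfloor$ and $t:=\delta/(4J)$. Starting from $B_0:=B$, define
$$g_j:=\Pr[B_j\mid\mathcal F_{(j+1)m_0}],\qquad B_{j+1}:=\{g_j\ge t\},\qquad \mu_j:=\Pr[B_j\mid o,o'] .$$

By induction, $B_j$ is determined by the first $jm_0$ vectors of each basis and by the components of the rows of $X,Y$ orthogonal to them. Condition on those vectors. We are then in the setting of Lemma B.1, with $D=d-jm_0\ge d/2$ and projections of corank $m_0$. Its last condition holds because $1-\rho^2$ concentrates at $m_0/D\ge\alpha/J-o(1)$, while $\sin^2(\pi/(2\ell))<\alpha/(2J)$. Hence, for $j<J$,
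$$\mathbb E[g_j(1-g_j)]\ge\mathbb E[\mu_j(1-\mu_j)]/(4\ell).$$

Checking the cases $g_j\ge t$ and $g_j<t$ shows that
$$\mathbf 1_{B_{j+1}}\ge g_j+g_j(1-g_j)-2t .$$
This first gives $\mu_{j+1}\ge\mu_j-2t$. Since $\mu_0=\Pr[B]$, we get $\mu_j\ge\delta/2$ almost surely for $j\le J$. It then gives
$$\Pr[B_{j+1}]\ge\Pr[B_j]+\frac{\delta}{8\ell}(1-\Pr[B_j])-2t .$$
If $\Pr[B_j]<1-\delta/2$ for all $j<J$, summing yields $\Pr[B_J]\ge J\delta^2/(16\ell)>1$. So $\Pr[B_j]\ge1-\delta/2$ for some $j<J$.

The $\sigma$-fields $\mathcal F_k$ decrease, so induction gives $\Pr[B\mid\mathcal F_{jm_0}]\ge t^j\mathbf 1_{B_j}$. Since $B'\in\mathcal F_{jm_0}$,
$$\Pr[B\cap B']\ge t^j\Pr[B_j\cap B']\ge t^J\delta/2 .\qquad∎$$

## C Separation of Random Staircases

**Lemma C.1** (Formal version of Lemma 5.1). *For all $\epsilon,p\in(0,1)$ there is $\gamma>0$ with the following property. For large $d$, every $S\in\{\pm1\}^{d\times d}$ and every $k\le(1-\epsilon)d$, a random staircase of size $k$ is $\gamma$-separated from $S$ with probability at least $1-p$.*

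*Proof.* **The coupling.** Take the setting of Lemma B.2 with $\alpha=\epsilon/2$. Let $m:=\lfloor\alpha d\rfloor$, and let $X,Y$ have $d-m$ rows. Let $u$ be the Gram–Schmidt basis of $(o_1,\dots,o_m,x_1,\dots,x_{d-m})$, and define $v$ from $o',Y$ in the same way. Then $u,v$ are independent, uniformly distributed and $\mathcal F_m$-measurable. Set
$$U:=\mathrm{span}\{x_sy_t^\top:s+t\le k+1\},\qquad U':=\mathrm{St}_k(\bar u,\bar v).$$
Both are random staircases of size $k$. Moreover,
$$U\subseteq\mathrm{St}_{k+2m}(u,v)\subseteq\mathrm{St}_d(u,v),\qquad U'\subseteq\mathrm{St}_{d-1}(\bar u,\bar v).$$
So $U\perp U'$ by Eq. (3).

**The overlap is small.** Suppose the conclusion fails for some $\gamma$. By Fact A.2 and Lemma A.3, with probability at least $p/2$ the space $U$ is $\kappa$-spread and not $\gamma$-separated, where $\kappa=\kappa(\epsilon)$. On this event choose, measurably in $U$, a matrix $z(U)\in U$ with
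$$\|z(U)\|_F=d,\qquad \|(S\circ z(U))_-\|_F\le\gamma d .$$
Otherwise put $z(U):=0$. The matrices $Z:=S\circ z(U)$ and $Z':=S\circ z(U')$ are orthogonal and have the same law. Orthogonality gives
$$\sum_{a,b}|Z_{ab}Z'_{ab}|=2\langle Z_+,Z'_-\rangle+2\langle Z_-,Z'_+\rangle\le4\gamma d^2 . \tag{5}$$

**The overlap is large.** When $Z\ne0$ we have $\|Z\|_1\ge\kappa d^2$. By Cauchy–Schwarz, at least $\kappa^2d^2/4$ entries then satisfy $|Z_{ab}|\ge\kappa/2$. With $\delta:=p\kappa^2/16$, this gives
$$\sum_{a,b}\Pr[|Z_{ab}|\ge\kappa/2]\ge2\delta d^2 .$$
So at least $\delta d^2$ of these probabilities are at least $\delta$. For each such $(a,b)$, Lemma B.2 applies to $B=\{|Z_{ab}|\ge\kappa/2\}$ and $B'=\{|Z'_{ab}|\ge\kappa/2\}$, and it gives $\mathbb E|Z_{ab}Z'_{ab}|\ge\eta\kappa^2/4$.

Comparing with Eq. (5) yields $\gamma\ge\delta\eta\kappa^2/16$. The right side depends only on $\epsilon$ and $p$, so any smaller $\gamma$ proves the lemma. ∎

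## D Tree Polynomials

In this section $X,Y,\mathsf K,V$ are as in Definition A.5, and $d\to\infty$ along a fixed sequence.

### D.1 Definitions

**Definition D.1.** A *diagram* $T$ is a pair of disjoint rooted trees, called the $X$-tree and the $Y$-tree, with $|T|$ edges in total. A *labelling* $\omega$ gives each vertex of even depth a feature label in $[d]$ and each vertex of odd depth a token label in $[N]$. Labels may repeat. An edge $e$ whose ends have labels $i\in[N]$ and $a\in[d]$ carries the variable $\xi_{\omega(e)}$, which is $X_{ia}$ in the $X$-tree and $Y_{ia}$ in the $Y$-tree.

A *tree polynomial* is a finite sum of random $d\times d$ matrices of the form
$$F_{ab}=d^{-|T|/2}\sum_{\omega}C(\omega)\prod_{e\in T}\xi_{\omega(e)} .$$
The sum is over labellings that give the $X$-root the label $a$ and the $Y$-root the label $b$. The diagrams do not depend on $d$. The coefficients $C(\omega)$ are deterministic and bounded uniformly in $d$ and $\omega$.

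Every sequence of sign matrices is a tree polynomial with no edges. Tree polynomials are closed under linear combinations, and under Hadamard products by merging roots. They are also closed under $\mathsf K$, because
$$(\mathsf KF)_{ab}=d^{-2}\sum_{(i,j)\in E}\sum_{a',b'}X_{ia}X_{ia'}Y_{jb}Y_{jb'}F_{a'b'}$$
attaches a path of length two above each root.

Wick's formula writes the expectation of a product of edge variables as a sum over pairings of the edges. A pairing contributes at most $1$, and it contributes only if paired edges have equal labels. So we may glue paired edges, feature end to feature end and token end to token end, and count labellings of the glued graph. A vertex is *pinned* if its label is prescribed.

**Fact D.2.** Suppose a multigraph has $q$ edges and every vertex is connected to a pinned vertex. Then it has $O(d^q)$ labellings. If some path joins two distinct pinned vertices, it has $O(d^{q-1})$.

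*Proof.* Merge the pinned vertices. The result is connected, so it has at most $q$ other vertices. In the second case it contains a cycle, so it has at most $q-1$. ∎

### D.2 Comparing the Two Models

**Lemma D.3.** *Let $F$ be a tree polynomial.*

- **Part 1.** *Each moment of $F_{ab}$ is bounded uniformly in $a,b,d,\theta$.*
- **Part 2.** *If $\psi:\mathbb R\to\mathbb R$ has a Lipschitz derivative, then $d^{-2}\sum_{a,b}\big(\mathbb E_1\psi(F_{ab})-\mathbb E_0\psi(F_{ab})\big)\to0$.*

*Proof.* **Proof of Part 1.** Pin the roots. Each pairing leaves $|T|/2$ edges, so $\mathbb E_\theta F_{ab}=O(1)$ by Fact D.2. Apply this to the Hadamard powers of $F$.

**Proof of Part 2.** By Part 1 the terms with $a=b$ contribute $O(1/d)$, so fix $a\ne b$. Convolution with a narrow symmetric bump changes $\psi$ by a uniformly small amount. We may therefore assume that $\psi$ is smooth with $\psi''$ bounded. Gaussian integration by parts gives
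$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E_\theta\psi(F_{ab})=\mathbb E_\theta[\psi'(F_{ab})D_1+\psi''(F_{ab})D_2],$$
where
$$D_1:=\sum_{i,a'}\frac{\partial^2F_{ab}}{\partial X_{ia'}\partial Y_{ia'}},\qquad D_2:=\sum_{i,a'}\frac{\partial F_{ab}}{\partial X_{ia'}}\frac{\partial F_{ab}}{\partial Y_{ia'}} .$$
Each of $D_1,D_2$ is a finite sum of diagram sums in which one $X$-edge and one $Y$-edge are glued in advance and carry no variable.

Expand $\mathbb E_\theta D_1^2$ or $\mathbb E_\theta D_2^2$ by Wick's formula. A term with $q$ glued edges has prefactor $d^{-q}$, and its glued graph connects the two roots. If the roots are identified, the term vanishes because $a\ne b$. Otherwise it has $O(d^{q-1})$ labellings by Fact D.2. So both second moments are $O(1/d)$. By Part 1 and Cauchy–Schwarz, the derivative is $O(d^{-1/2})$, uniformly in $\theta,a,b$. ∎

### D.3 Approximation by Tree Polynomials

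For a sequence of random matrices $H$, write
$$[H]_\theta:=\limsup_{d\to\infty}\ d^{-1}\big(\mathbb E_\theta\|H\|_F^2\big)^{1/2}.$$
Call $H$ *approximable* if for every $\delta>0$ some tree polynomial $F$ satisfies $[H-F]_0\le\delta$.

**Lemma D.4.** *If $H$ is approximable and $\phi:\mathbb R\to\mathbb R$ is Lipschitz, then $\phi(H)$ is approximable.*

*Proof.* Since $\phi$ is Lipschitz, we may assume that $H=F$ is a tree polynomial. After mollifying, we may assume that each derivative of $\phi$ of order at least one is bounded. We work at $\theta=0$ and fix $(a,b)$. All bounds below are uniform in $(a,b)$.

View the entries of $X$ and $Y$ as the edges of two disjoint complete bipartite graphs, rooted at the features $a$ and $b$ respectively. For a $k$-tuple $w$ of these edges, let $\widehat\phi(w):=\mathbb E[\partial_{w_1}\cdots\partial_{w_k}\phi(F_{ab})]$. The Hermite component of $\phi(F_{ab})$ of degree $k$ is
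$$\frac1{k!}\sum_w\widehat\phi(w)\,{:}\xi_{w_1}\cdots\xi_{w_k}{:}\,,$$
where the colons denote the Wick product. Its squared $L^2$ norm is $\frac1{k!}\sum_w\widehat\phi(w)^2$.

We have $\mathbb E\|\nabla F_{ab}\|_2^2\le\deg F\cdot\mathbb EF_{ab}^2=O(1)$. So the components of degree above $k_0$ have total squared norm at most $\mathbb E\|\nabla\phi(F_{ab})\|_2^2/k_0=O(1/k_0)$. The component of degree zero is deterministic and bounded. It therefore suffices to show that each component of fixed degree $k\ge1$ is within $o(1)$ of a tree polynomial in $L^2$.

By the chain rule, $\partial_{w_1}\cdots\partial_{w_k}\phi(F_{ab})$ is the sum of a fixed finite list of terms $\phi^{(j)}(F_{ab})\,G(w)$ with $j\ge1$, where
$$G(w)=d^{-|T|/2}\sum_{\omega:\ \omega(e_s)=w_s\ \forall s}C(\omega)\prod_{e\notin\{e_1,\dots,e_k\}}\xi_{\omega(e)} .$$
Here $T$ is a diagram with $k$ distinct *marked* edges $e_1,\dots,e_k$.

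**Step 1: all coefficients are small.** To compute $\mathbb EG(w)^2$, take two copies of $T$. Pin the roots and the ends of all marked edges, and delete the marked edges. Each pairing leaves $|T|-k$ edges, and the prefactor is $d^{-|T|}$. Fact D.2 gives $\mathbb EG(w)^2=O(d^{-k})$. Hence
$$\widehat\phi(w)=O(d^{-k/2}). \tag{6}$$

**Step 2: unrooted tuples are negligible.** Call $w$ *rooted* if each $w_s$ is connected to a root through edges of $w$. We claim that every unrooted $w$ satisfies
$$\sum_{w'}|\mathbb E[G(w)G(w')]|=O(1/d). \tag{7}$$
Pin the roots and the ends of the marked edges of the first copy, and delete only those marked edges. Each pairing now leaves $(|T|-k)+k=|T|$ edges, and every vertex is connected to a pinned vertex.

Consider a pairing that admits a labelling, and suppose that no path in its glued graph joins two distinct pinned vertices. In the first copy, follow the path from the root to $e_s$. Every unmarked stretch of this path between pinned vertices has its two ends identified, so they have equal labels. Thus $w_s$ is connected to the root through edges of $w$, for every $s$. This contradicts the choice of $w$. So Fact D.2 gives $O(d^{|T|-1})$ labellings, which proves Eq. (7).

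By Eq. (7), the symmetric matrix $(\mathbb E[G(w)G(w')])$ indexed by unrooted tuples has operator norm $O(1/d)$. Let $\Sigma:=\sum_{w\text{ unrooted}}\widehat\phi(w)^2$. Summing over the chain rule terms and using Cauchy–Schwarz,
$$\Sigma=\sum_{(j,G)}\mathbb E\Big[\phi^{(j)}(F_{ab})\sum_{w\text{ unrooted}}\widehat\phi(w)G(w)\Big]\le O(d^{-1/2})\sqrt\Sigma .$$
Hence $\Sigma=O(1/d)$.

**Step 3: rooted tuples.** A rooted tuple covers at most $k$ vertices other than the roots. There are $O(d^{k-1})$ tuples that cover fewer than $k$, and by Eq. (6) they contribute $O(1/d)$ to the squared norm.

Every remaining tuple consists of $k$ distinct edges that form two rooted trees, so its Wick product is an ordinary product. Group these tuples by the shape of the two trees. By Eq. (6), their sum is a tree polynomial. ∎

**Lemma D.5.** *If $H$ is approximable, so is $\Pi_VH$. If $F$ is a tree polynomial, then $[\Pi_VF]_0=[\Pi_VF]_1$.*

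*Proof.* On the event of Lemma A.6, Part 1, $\Pi_V$ is a fixed continuous function of $\mathsf K$, defined on $\{0\}\cup[c_0^2,81]$. Approximate this function uniformly by a polynomial $q$. The complementary event contributes nothing to $[\Pi_VF-q(\mathsf K)F]_\theta$. Indeed, it has probability $o(1)$, the map $\Pi_V$ is a contraction, and the entries of $F$ and $q(\mathsf K)F$ have bounded fourth moments.

So $[\Pi_VF-q(\mathsf K)F]_\theta$ can be made arbitrarily small for both $\theta\in\{0,1\}$ at once. The first claim follows because $q(\mathsf K)F$ is a tree polynomial and $\Pi_V$ is a contraction. The second follows from Lemma D.3, applied to $q(\mathsf K)F$ with $\psi(t)=t^2$. ∎

## E Separation in Self-Attention

**Lemma E.1** (Formal version of Lemma 5.2). *In both cases of Definition A.5 there is $c_1=c_1(\epsilon)\in(0,1)$ such that, for large $d$ and every $S\in\{\pm1\}^{d\times d}$,*
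$$\Pr\nolimits_1\big[\,\|(S\circ Z)_-\|_1\ge c_1d\,\|Z\|_F\ \text{ for all }Z\in V\,\big]\ge2/3 .$$

*Proof.* Suppose not. Then there are dimensions $d_1<d_2<\cdots$ and sign matrices $S=S_{d_i}$ for which the bound fails with $c_1=1/i$. We work along this sequence and show that the bound eventually holds with a fixed constant, which is a contradiction.

Let $\kappa$ be as in Lemma A.6 and put $\delta:=\kappa/16$. By Lemma C.1 and Lemma A.6, Part 3, there is $\gamma>0$ such that, at $\theta=0$, the space $V$ is $\gamma$-separated from $S$ with probability at least $1-\delta^2/2$.

**Step 1: an exact certificate at $\theta=0$.** Let $\mathcal Q:=\{H:S\circ H\ge1\}$. We claim that if $V$ is $\gamma$-separated, then some $H^*\in\mathcal Q\cap V^\perp$ satisfies $\|H^*-S\|_F\le d/\gamma$.

Otherwise the compact convex set $\{S+G:S\circ G\ge0,\ \|G\|_F\le d/\gamma\}$ misses $V^\perp$. Some $Z\in V$ then has positive inner product with all of its points. But the smallest of these inner products is
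$$\langle Z,S\rangle-(d/\gamma)\|(S\circ Z)_-\|_F\le d\|Z\|_F-d\|Z\|_F=0 .$$
This proves the claim.

**Step 2: a polynomial certificate.** Run alternating projections:
$$H_0:=S,\qquad H_{t+1}:=\Pi_{\mathcal Q}(H_t-\Pi_VH_t).$$
Since $\Pi_{\mathcal Q}(H)=S\circ\max(S\circ H,1)$, each $H_t$ is approximable by Lemmas D.4 and D.5.

The distances $\|\Pi_VH_t\|_F$ from $H_t$ to $V^\perp$ are nonincreasing, so they are at most $d$. When $H^*$ exists, the nonexpansiveness of $\Pi_{\mathcal Q}$ gives
$$\|H_{t+1}-H^*\|_F^2\le\|H_t-H^*\|_F^2-\|\Pi_VH_t\|_F^2 ,$$
and summing gives $t\|\Pi_VH_t\|_F^2\le d^2/\gamma^2$. Hence $[\Pi_VH_t]_0^2\le\delta^2/2+1/(\gamma^2t)$.

Fix $t\ge2/(\gamma\delta)^2$ and a tree polynomial $F$ with $[H_t-F]_0\le\delta$. Since $H_t\in\mathcal Q$, for $\theta=0$ we have
$$[\Pi_VF]_\theta\le2\delta,\qquad [(1-S\circ F)_+]_\theta\le\delta . \tag{8}$$

**Step 3: transfer to $\theta=1$.** The first bound in Eq. (8) holds for $\theta=1$ by Lemma D.5. So does the second, by Lemma D.3 applied to $S\circ F$ with $\psi(s)=(1-s)_+^2$.

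Define $H$ by letting $S\circ H$ be $S\circ F$ clipped to $[1,R]$. Since $\mathbb E_1(|F_{ab}|-R)_+^2\le\mathbb E_1F_{ab}^4/R^2$, a large constant $R$ gives $[H-F]_1\le2\delta$. Thus $[\Pi_VH]_1\le4\delta=\kappa/4$.

By Markov's inequality and Lemma A.6, with probability at least $3/4-o(1)$ we have $\|\Pi_VH\|_F\le\kappa d/2$ and $V$ is $\kappa$-spread. Then every $Z\in V$ satisfies
$$\frac{\kappa d}2\|Z\|_F\ge\langle H,Z\rangle\ge\|Z\|_1-(R+1)\|(S\circ Z)_-\|_1\ge\kappa d\|Z\|_F-(R+1)\|(S\circ Z)_-\|_1,$$
where the first step uses $Z\in V$, the second uses $1\le S\circ H\le R$, and the third uses that $V$ is spread. So the bound holds with the fixed constant $\kappa/(2R+2)$. ∎

## F Proofs of the Main Results

In Sections F.1 and F.2, we take $Y=X$, fix a sign matrix $S$ with $S\circ W\ge0$, and put $c_2:=c_0c_1/2$. We write $\mathsf A_X$ to show the dependence on $X$. If $\|X\|\le3\sqrt d$ and $\|X'-X\|_F\le c_2\sqrt d/14$, then
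$$\|\mathsf A_{X'}-\mathsf A_X\|\le d^{-1}(\|X\|+\|X'\|)\|X'-X\|\le c_2/2,\qquad \|\mathsf A_{X'}\|\le16 . \tag{9}$$

### F.1 Below the Threshold

**Lemma F.1.** *Let $n\le(1-\epsilon)d$. There is $c=c(\epsilon)>0$ such that, with probability at least $1-e^{-cd}$, for every lower triangular $C$ the matrix $W\circ(X^\top CX)$ has at least $cd^2$ nonpositive entries.*

*Proof.* Appending tokens only strengthens the claim, so we may assume that we are in Case I. There $\|\mathsf A^*C\|_F\ge c_0\|C\|_F$ with probability $1-o(1)$. By Lemma E.1, with probability at least $1/2$ we have $\|X\|\le3\sqrt d$ and
$$\|(S\circ\mathsf A^*C)_-\|_1\ge c_2d\|C\|_F\quad\text{for all lower triangular }C .$$
Now use Part 2 of Fact A.1, Eq. (9), and the inequality $\|\cdot\|_1\le d\|\cdot\|_F$. With probability $1-e^{-\Omega(d)}$, every $Z=\mathsf A^*C$ satisfies
$$\|(S\circ Z)_-\|_1\ge\frac{c_2d}2\|C\|_F\ge\frac{c_2d}{32}\|Z\|_F .$$
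If $Z\ne0$, Cauchy–Schwarz shows that $S\circ Z$ has at least $(c_2/32)^2d^2$ negative entries, and $W\circ Z\le0$ at these entries. If $Z=0$ the claim is trivial. ∎

### F.2 Above the Threshold

**Lemma F.2.** *Part 2 of Theorem 4.1 holds.*

*Proof.* By Fact A.1, $\|X\|\le3\sqrt n$ with probability $1-e^{-\Omega(d)}$. This gives the upper bound. We prove the lower bound in three steps.

**Step 1: a bound in Case II.** Assume the events of Lemma A.6, Part 1, and Lemma E.1, which hold together with probability at least $1/2$. Let $S\circ\Delta\ge0$ and $Z:=\Pi_V\Delta$. Then
$$c_1\|Z\|_F\le\|(S\circ Z)_-\|_F\le\|\Delta-Z\|_F\le c_0^{-1}\|\mathsf A\Delta\|_F ,$$
where the first step follows from Lemma E.1, the second holds because $\Delta$ lies in the orthant, and the third follows from Lemma A.6. Hence $\|\mathsf A\Delta\|_F\ge c_2\|\Delta\|_F$. By Part 2 of Fact A.1 and Eq. (9), with probability $1-e^{-\Omega(d)}$,
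$$\|\mathsf A\Delta\|_F\ge(c_2/2)\|\Delta\|_F\quad\text{whenever }S\circ\Delta\ge0 . \tag{10}$$

**Step 2: removing the Softmax shift.** Let $(1+\epsilon)d\le n\le10d$. By Eq. (4), we can take $r+3$ consecutive blocks $X_1,\dots,X_{r+3}$ of $h+1$ tokens each. Let $Q\in\mathbb R^{h\times(h+1)}$ have orthonormal rows and satisfy $Q\mathbf 1=0$. The blocks $\widetilde X_l:=QX_l$ form a Gaussian matrix $\widetilde X$ as in Case II.

Let $s\in\mathbb R^n$, and let $s_l$ be its restriction to block $l$. For $l'<l$,
$$\widetilde X_l\Delta\widetilde X_{l'}^\top=Q\,(X_l\Delta X_{l'}^\top-s_l\mathbf 1^\top)\,Q^\top .$$
These blocks are disjoint and lie inside the causal mask. So $n\,\mathrm{Err}(M)\ge d\,\|\mathsf A_{\widetilde X}\Delta\|_F$, and Eq. (10) gives $\mathrm{Err}(M)\ge(c_2/20)\|\Delta\|_F$.

**Step 3: long sequences.** If $n>10d$, repeat Step 2 with two blocks of $h'+1:=\lfloor n/2\rfloor$ tokens. Then $h'\ge\max(4d,n/3)$. By Fact A.1, with probability $1-e^{-\Omega(d)}$, all $d$ singular values of $\widetilde X_1$ and $\widetilde X_2$ are at least $\sqrt{h'}/4$. Therefore
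$$n\,\mathrm{Err}(M)\ge\|\widetilde X_2\Delta\widetilde X_1^\top\|_F\ge(n/48)\|\Delta\|_F .\qquad∎$$

### F.3 Other Objectives

*Proof of Proposition 4.3.* Let $S:=\mathrm{sign}(W)$. Since $W$ has no zero entry, every nonzero $\Delta$ with $S\circ\Delta\ge0$ has a positive multiple equal to $W-M\circ W$ for a nontrivial mask $M$.

**Proof of Part 1.** By Fact A.4, a solution of $X\Delta=0$ with $S\circ\Delta\ge0$ can have a nonzero $b$-th column iff the row space of $X$ misses the open orthant of $S_{*,b}$. This has probability $1-w_{\min(n,d),d}$. That probability is $1-e^{-\Omega(d)}$ for $n\le(\frac12-\epsilon)d$ and $e^{-\Omega(d)}$ for $n\ge(\frac12+\epsilon)d$. A union bound over $b$ finishes the proof.

**Proof of Part 2.** Without the causal mask, $M$ is lossless iff $\Delta$ is orthogonal to $U:=\mathrm{span}\{x_i(x_j-x_1)^\top:i,j\in[n]\}$.

If $n\ge(\frac12+\epsilon)d$, then by Fact A.4, with probability $1-o(1)$ the span of the vectors $x_j-x_1$ contains a strictly positive vector $v$. Then $vv^\top\in U$, and the only $\Delta\ge0$ orthogonal to $U$ is zero.

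If $n\le(\frac1{\sqrt2}-\epsilon)d$, then $\dim U\le n^2\le(\frac12-\Omega(1))d^2$. By Fact A.4, $U$ misses the open orthant of a uniformly random $S$ with probability $1-o(1)$. In that case $U^\perp$ contains a nonzero $\Delta$ with $S\circ\Delta\ge0$. ∎
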